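\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{theorem}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theorembodyfont{\rmfamily}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\p}{\mathbf{p}}

\title{Sharp Bounds on Optimal Hiding in a Classical Search Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Consider the zero-sum game in which a hider picks one of $n$ boxes, a searcher inspects boxes until the hider is found, and the payoff is the expected time this takes. An inspection of box $i$ lasts $t_i$ time units and reveals a hider in that box with probability $q_i$. Every optimal hiding strategy $\p^*$ is known to use every box, but the best available lower bound on $p_i^*$ decays exponentially in $n$. We determine how small and how large $p_i^*$ can be in comparison with the simple strategy $\p_0$ given by $p_{0,i}\propto t_i/q_i$. If the search times are equal, then $p_{0,i}/3<p_i^*<2p_{0,i}$, and neither constant can be improved. For arbitrary search times, $p_i^*$ can be quadratically small, and the sharp lower bound is $p_{0,i}^2/(1-p_{0,i}+p_{0,i}^2)$. Such a collapse requires one dominant box: with $\mu=\max_j p_{0,j}$, we prove that $\min_i p_i^*/p_{0,i}\ge(1-\mu)/(3-\mu)$, which for every $\p_0$ is within a factor $3.5$ of the worst case. We also find the largest possible total variation distance between $\p^*$ and $\p_0$, and sharp bounds on the value added by new boxes.
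\end{abstract}

\section{Introduction}

Consider a hider who is concealed in one of $n$ boxes, and a searcher who opens one box after another in order to find them. Opening box $i$ costs $t_i>0$ units of time. If the hider is there, each opening succeeds independently with probability $q_i\in(0,1)$, so a box may have to be opened many times. The payoff is the expected time to detection, which the hider maximizes and the searcher minimizes.

The game with equal search times goes back to \cite{Bram1963} and \cite{Norris1962}, and the general game is due to \cite{CLG}. Optimal strategies are rarely available in closed form, so much attention has gone to the hiding strategy $\p_0$ with
\[
p_{0,i}\equiv\frac{t_i/q_i}{\sum_{j=1}^n t_j/q_j},\qquad i=1,\ldots,n,
\]
against which all boxes look equally promising at first. This strategy is optimal when the detection probabilities are equal \citep{Ruckle1991,BLL}. In other cases, its payoff is close to the value in the computations of \cite{RG1978}, \cite{GR1979} and \cite{CLG}. A payoff close to the value, however, does not tell us where an optimal hiding strategy $\p^*$ lies. That question matters to the searcher as well, since optimal search strategies are built from the best responses to $\p^*$.

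Little is known about it in general. \cite{Bram1963} proves that $p_i^*>0$ for every $i$ when search times are equal. \cite{CLG} prove this for arbitrary search times, and deduce that a new box strictly increases the value. The only quantitative version we know of is Proposition~8 of \cite{CL}, which is the basis of their convergent algorithm for the game. It states that
\begin{equation}\label{eq:CL}
p_i^*\ge\frac{t_i/q_i}{t_i/q_i+\sum_{j\ne i}(t_j/q_j)(1-q_j)^{-\lfloor A/t_j\rfloor}},\qquad\text{where } A\equiv\sum_{j=1}^n\frac{t_j}{q_j}.
\end{equation}
With unit search times and detection probabilities in $[0.1,0.9]$, for instance, the right-hand side is less than $9e^{-(n-1)}$. In the other direction, \cite{Ruckle1991} solves the two-box game with unit search times and $q_2=1$. In that solution $p_2^*/p_{0,2}\to1/e$ as $q_1\to0$.

This paper finds the best possible quantitative forms of the positivity theorem. We prove three main bounds, each valid for every optimal hiding strategy and every box. First, if the search times are equal, then
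\begin{equation}\label{eq:intro1}
\tfrac13\,p_{0,i}<p_i^*<2\,p_{0,i},
\end{equation}
whatever the number of boxes and the detection probabilities. Both constants are sharp. In the instance above, \eqref{eq:intro1} replaces an exponentially small bound by $1/(27n)$. Second, for arbitrary search times,
\begin{equation}\label{eq:intro2}
\frac{p_{0,i}^2}{1-p_{0,i}+p_{0,i}^2}\le p_i^*\le\frac{2p_{0,i}}{1+\sum_j p_{0,j}^2}.
\end{equation}
The lower bound is sharp for every value of $p_{0,i}$, and the upper bound is sharp for every vector $\p_0$. In particular, the factor $1/3$ cannot be replaced by any positive constant once search times are allowed to differ. Third, writing $\mu\equiv\max_j p_{0,j}$,
\begin{equation}\label{eq:intro3}
p_i^*\ge\frac{1-\mu}{3-\mu}\,p_{0,i}.
\end{equation}
For every $\p_0$, we construct a game in which \eqref{eq:intro3} is tight to within a factor $3.5$. Thus the ratio $p_i^*/p_{0,i}$ can be very small exactly when a single box carries almost all of the mass of $\p_0$.

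Three further sharp results follow from the same methods. The total variation distance between $\p^*$ and $\p_0$ has supremum $0.3002\ldots$. The best lower bound on $p_i^*/p_{0,i}$ in terms of $q_i$ alone is $1-q_i$. Adding a box with $t/q=a$ to a game of value $v$ raises the value by at least $a^2/(v+a)$ and at most $a$.

Our proofs borrow from two neighbouring areas. The best response to a known hiding strategy is an instance of the scheduling rule of \cite{Smith1956}, as is apparent in the graphical argument of \cite{Black1965}. We use the usual scheduling identities for weighted completion times, including the set function of \cite{Queyranne1993}. We also use the fact that the detection time against an optimal hider is \emph{new better than used in expectation}, a notion from reliability theory \citep{BP1975}. For a survey of box search games and their link with scheduling, see \cite{Lidbetter2025}; for search games at large, see \cite{AlpernGal}.

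The paper is organized as follows. Section~\ref{sec:model} sets out the model and compares the boxes two at a time. Section~\ref{sec:bounds} proves \eqref{eq:intro1}--\eqref{eq:intro3}, and Section~\ref{sec:extremal} constructs the games that show their sharpness. Section~\ref{sec:adding} treats the addition of new boxes, and Section~\ref{sec:conclusion} concludes.

\section{Model and Preliminaries}\label{sec:model}

Let $G$ be the game described above. Write $r_i\equiv1-q_i$ for the overlook probability of box $i$, and $a_i\equiv t_i/q_i$ for the expected time to find a hider known to be there. For a set $B$ of boxes, write $a(B)\equiv\sum_{i\in B}a_i$, and similarly $p(B)$ for a hiding strategy $\p$. Define
\[
g(B)\equiv\frac12\Big(a(B)^2+\sum_{i\in B}a_i^2\Big).
\]
For any linear order $\preceq$ on $B$, we have
\begin{equation}\label{eq:g}
\sum_{i\in B}a_i\sum_{j\preceq i}a_j=g(B).
\end{equation}

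A pure search strategy is an infinite sequence $\xi$ of boxes, and $V_i(\xi)$ denotes its expected time to detection when the hider is in box $i$. A hiding strategy $\p$ guarantees $v(\p)\equiv\inf_\xi\sum_ip_iV_i(\xi)$, and the value of the game is $v^*=\max_\p v(\p)$.

Let $\p$ be \emph{interior}, meaning that all of its entries are positive, and write
\[
x_i\equiv p_i/a_i,\qquad i=1,\ldots,n.
\]
For $m=0,1,\ldots$, let $s=(j,m)$ denote the search of box $j$ that follows $m$ earlier searches of that box. Its duration is $t_s\equiv t_j$, and its \emph{index} is $z_s\equiv x_jr_j^m$. The hider is found on search $s$ with probability $p_jq_jr_j^m=t_sz_s$. A \emph{Gittins search sequence} against $\p$ lists all the searches in nonincreasing order of index. Such lists exist because only finitely many indices exceed any positive number. We write $\mathcal C_\p$ for the set of them.

We rely on the following known results. The first is due to Blackwell (see \citealp{Matula1964}) and \cite{Black1965}. The second and third are Proposition~3 and Theorem~6 in the arXiv version of \cite{CLG}. The fourth is Theorem~5 of \cite{BLL}.

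\begin{theorem}\label{thm:known}
The following statements hold.
\begin{enumerate}[label={[\arabic*.]}]
\item If $\p$ is interior and $\xi\in\mathcal C_\p$, then $\sum_ip_iV_i(\xi)=v(\p)$.
\item Every optimal hiding strategy is interior, and adding a box increases the value.
\item For every optimal hiding strategy $\p^*$, some finite mixture of sequences in $\mathcal C_{\p^*}$ has expected time to detection $v^*$ for every box.
\item The game on a set $B$ of boxes with a common overlook probability $r$ has value $r\,a(B)+(1-r)g(B)/a(B)$.
\end{enumerate}
\end{theorem}

By [3.], a linear inequality in $V_1(\xi),\ldots,V_n(\xi)$ that holds for all $\xi\in\mathcal C_{\p^*}$ remains true when every $V_i(\xi)$ is replaced by $v^*$. We refer to this step as \emph{averaging}.

Fix an interior $\p$ and $\xi\in\mathcal C_\p$. Let $C_s$ be the time at which search $s$ is completed, so that $v(\p)=\sum_st_sz_sC_s$. If $s'$ precedes $s$, then $z_s=\min(z_s,z_{s'})$. Hence, if $F$ is an initial segment of $\xi$ or the whole of $\xi$, then
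\begin{equation}\label{eq:pairs}
2\sum_{s\in F}t_sz_sC_s=\sum_{s,s'\in F}t_st_{s'}\min(z_s,z_{s'})+\sum_{s\in F}t_s^2z_s.
\end{equation}

Let $k_i(s)$ be the number of searches of box $i$ that precede $s$. When $s$ is made, it has the largest index among the remaining searches, so
\begin{equation}\label{eq:greedy}
x_ir_i^{k_i(s)}\le z_s.
\end{equation}
If the hider is in box $i$, the expected time spent searching box $j$ is
\[
U_{ij}\equiv\sum_{m\ge0}t_jr_i^{k_i(j,m)}.
\]
Thus $U_{ii}=a_i$ and $V_i(\xi)=\sum_jU_{ij}$.

\begin{lemma}\label{lem:U}
For any interior $\p$ and any $\xi\in\mathcal C_\p$, the following hold.
\begin{enumerate}[label={[\arabic*.]}]
\item $a_j(1-x_i/x_j)\le U_{ij}\le a_jx_j/x_i$ for all boxes $i$ and $j$.
\item $\sum_{i,j\in B}a_iU_{ij}\ge g(B)$ for every set $B$ of boxes.
\end{enumerate}
\end{lemma}

\begin{proof}
The upper bound in [1.] follows by summing \eqref{eq:greedy} over the searches of box $j$. For the lower bound, let $m$ be the number of searches of box $j$ that precede the first search of box $i$. Then $x_jr_j^m\le x_i$ by \eqref{eq:greedy}, so
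\[
U_{ij}\ge mt_j=a_jmq_j\ge a_j(1-r_j^m)\ge a_j(1-x_i/x_j).
\]

For [2.], take $i\ne j$. Since $r_i^k=\sum_{l\ge k}q_ir_i^l$, we have
\[
\frac{U_{ij}}{a_j}\ge\sum_{m\ge0}q_jr_j^m\,r_i^{k_i(j,m)}=\sum_{m,l:\ (j,m)\text{ precedes }(i,l)}q_jr_j^m\,q_ir_i^l .
\]
The corresponding sum for $U_{ji}/a_i$ runs over all the other pairs $(m,l)$, so $U_{ij}/a_j+U_{ji}/a_i\ge1$. Therefore $a_iU_{ij}+a_jU_{ji}\ge a_ia_j$. Sum over the unordered pairs in $B$, and add the terms $a_iU_{ii}=a_i^2$.
\end{proof}

\begin{lemma}\label{lem:opt}
If $\p^*$ is optimal and $x_i=p_i^*/a_i$, then the following hold for all boxes $i$ and $j$.
\begin{enumerate}[label={[\arabic*.]}]
\item $x_i\le1/v^*$.
\item $x_i\ge r_ix_j$.
\item If $q_i=q_j$, then $x_i=x_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:U} gives $V_i(\xi)\le\sum_ja_jx_j/x_i=1/x_i$ for all $\xi\in\mathcal C_{\p^*}$, and [1.] follows by averaging.

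For the other two statements, let $Z$ be uniform on $(0,1)$, and define the integer $M_i$ by $r_i^{M_i+1}<Z\le r_i^{M_i}$. Then $M_i=m$ with probability $q_ir_i^m$, so $V_i(\xi)$ is the expected completion time of search $(i,M_i)$. If $x_i<r_ix_j$, then
\[
x_ir_i^{M_i}<x_jr_i^{M_i+1}<x_jZ\le x_jr_j^{M_j}.
\]
If $q_i=q_j$ and $x_i<x_j$, then $M_i=M_j$, and again $x_ir_i^{M_i}<x_jr_j^{M_j}$. In either case, $(j,M_j)$ always precedes $(i,M_i)$. Hence $V_j(\xi)<V_i(\xi)$ for all $\xi\in\mathcal C_{\p^*}$, and averaging gives a contradiction.
\end{proof}

\section{Bounds on Optimal Hiding Strategies}\label{sec:bounds}

Changing the unit of time does not affect the optimal strategies. In this section and the next, unless stated otherwise, we take $n\ge2$ and choose the unit so that $\sum_ia_i=1$. Then $a_i=p_{0,i}$, and for an optimal hiding strategy $\p^*$,
\[
x_i=p_i^*/p_{0,i}
\]
is the ratio we wish to bound. Write $H\equiv\sum_ia_i^2$ and $\mu\equiv\max_ia_i$.

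\subsection{A Bound for Every Set of Boxes}

\begin{theorem}\label{thm:sets}
For every optimal hiding strategy $\p^*$ and every nonempty proper subset $B$ of the boxes,
\[
p^*(B)\ge\frac{g(B)}{g(B)+1-a(B)}.
\]
\end{theorem}

\begin{proof}
Write $\alpha=a(B)$ and $P=p^*(B)$, and let $\xi\in\mathcal C_{\p^*}$. For all $i$ and $j$ we have
\[
U_{ij}\ge v^*a_j(x_j-x_i).
\]
This is trivial if $x_j\le x_i$. Otherwise it follows from $U_{ij}\ge a_j(x_j-x_i)/x_j$ and $1/x_j\ge v^*$. Use this inequality for $i\in B$ and $j\notin B$, and use [2.] in Lemma~\ref{lem:U} within $B$, to obtain
\[
\sum_{i\in B}a_iV_i(\xi)\ge g(B)+v^*\big[\alpha(1-P)-P(1-\alpha)\big]=g(B)+v^*(\alpha-P).
\]
Averaging turns the left-hand side into $v^*\alpha$, so $v^*P\ge g(B)$. By [1.] in Lemma~\ref{lem:opt}, we also have $v^*(1-P)=\sum_{j\notin B}a_jx_jv^*\le1-\alpha$. Dividing gives $P/(1-P)\ge g(B)/(1-\alpha)$, which is the claim.
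\end{proof}

\begin{corollary}\label{cor:single}
Every optimal hiding strategy $\p^*$ satisfies
\[
\frac{a_i^2}{1-a_i+a_i^2}\le p_i^*\le\frac{2a_i}{1+H},\qquad i=1,\ldots,n,
\]
and
\[
\max_B\,|p^*(B)-p_0(B)|\le\gamma\equiv\frac{\sqrt5-1}{2}\sqrt{\sqrt5-2}=0.3002\ldots.
\]
\end{corollary}

\begin{proof}
For the lower bound, take $B=\{i\}$ in Theorem~\ref{thm:sets}. For the upper bound, take $B$ to be the complement of $\{i\}$, for which $g(B)=(1+H)/2-a_i$.

Next let $B$ be a nonempty proper subset with $a(B)=\beta$. Its complement has $g\ge(1-\beta)^2/2$, so Theorem~\ref{thm:sets} applied to the complement gives
\[
p^*(B)-p_0(B)\le\frac{2\beta}{1+\beta^2}-\beta .
\]
The derivative of the right-hand side has the sign of $1-4\beta^2-\beta^4$. Its maximum is therefore attained at $\beta^2=\sqrt5-2$, and equals $\gamma$. Passing to complements handles the opposite sign.
\end{proof}

\subsection{Restarting the Search}

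The lower bound in Corollary~\ref{cor:single} is weak when there are many boxes of comparable size. To improve it, we observe that after any number of unsuccessful searches, the posterior distribution of the hider is just another hiding strategy. It cannot guarantee more than $v^*$.

Fix an optimal $\p^*$. For $y>0$, let $F(y)$ be the set of searches with index strictly greater than $y$. It is a finite initial segment of every sequence in $\mathcal C_{\p^*}$. Define
\[
T(y)\equiv\sum_{s\in F(y)}t_s,\qquad R(y)\equiv\sum_{s\notin F(y)}t_sz_s,\qquad
\Phi(y)\equiv\sum_st_s\min(y,z_s)=\int_0^yT(u)\,du .
\]
Thus $T(y)$ is the duration of $F(y)$, and $R(y)$ is the probability that the hider survives it. If $F(y)$ contains $m_j$ searches of box $j$, write $b_j(y)\equiv p_j^*r_j^{m_j}$ for the probability that the hider is in box $j$ and survives. Since $x_jr_j^{m_j}\le y$, we have
\begin{equation}\label{eq:R}
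b_j(y)\le a_jy,\qquad R(y)=\sum_jb_j(y)\le y .
\end{equation}
Finally, for $z\ge y$, put
\[
\Psi_y(z)\equiv2v^*z-\Phi(z)+R(y).
\]
For such $z$ we have $\Phi(z)-R(y)=\sum_{s\in F(y)}t_s\min(z,z_s)$, and so
\begin{equation}\label{eq:psi1}
\Psi_y(z)\ge\big(2v^*-T(y)\big)z .
\end{equation}

\begin{lemma}\label{lem:restart}
For every $y>0$,
\begin{equation}\label{eq:restart}
\sum_{s\in F(y)}t_s\big[\Psi_y(z_s)-t_sz_s\big]\le2R(y)T(y).
\end{equation}
\end{lemma}

\begin{proof}
Fix $\xi\in\mathcal C_{\p^*}$ and suppress the argument $y$. If all searches in $F$ fail, the posterior distribution is $\p'=(b_1,\ldots,b_n)/R$. The indices against $\p'$ are those of the remaining searches divided by $R$, so the rest of $\xi$ belongs to $\mathcal C_{\p'}$. By [1.] in Theorem~\ref{thm:known},
\[
v^*=\sum_{s\in F}t_sz_sC_s+R\big(T+v(\p')\big)\le\sum_{s\in F}t_sz_sC_s+R(T+v^*).
\]
Since $1-R=\sum_{s\in F}t_sz_s$, it follows that $\sum_{s\in F}t_sz_s(v^*-C_s)\le RT$. By \eqref{eq:pairs},
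\[
2\sum_{s\in F}t_sz_sC_s=\sum_{s\in F}t_s\big[\Phi(z_s)-R+t_sz_s\big],
\]
and substituting this gives \eqref{eq:restart}.
\end{proof}

The lemma settles the case of equal search times, with some room to spare.

\begin{theorem}\label{thm:third}
If $t_i/q_i\ge\frac12\max_jt_j$, then every optimal hiding strategy has $p_i^*\ge p_{0,i}/3$. If all search times are equal, then $p_{0,i}/3<p_i^*<2p_{0,i}$ for $i=1,\ldots,n$.
\end{theorem}

\begin{proof}
Take $y=x_i$. If $F$ is empty, then $x_i\ge R=1$ by \eqref{eq:R}, so assume $T>0$. No search of box $i$ lies in $F$, so $V_i(\xi)\ge T+a_i$ for all $\xi\in\mathcal C_{\p^*}$. Averaging gives $v^*\ge T+a_i$. By \eqref{eq:psi1}, every $s\in F$ satisfies
\[
\Psi_y(z_s)-t_sz_s\ge(T+2a_i-t_s)z_s\ge Tz_s .
\]
Lemma~\ref{lem:restart} now gives $T(1-R)\le2RT$, and hence $x_i\ge R\ge1/3$. With equal search times we have $2a_i>t_s$, so the inequality is strict. The upper bound is contained in Corollary~\ref{cor:single}.
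\end{proof}

\subsection{Arbitrary Search Times}

In general, a single search may take up almost all of the time $T$. The term $t_sz_s$ in \eqref{eq:restart} can then cancel almost all of the bound \eqref{eq:psi1}. We need a second lower bound on $\Psi$ to pay for such long searches. For the rest of this section, let
\[
x\equiv\min_ix_i ,
\]
and write $F$, $T$, $R$, $b_j$ and $\Psi$ for the quantities above at $y=x$.

\begin{lemma}\label{lem:psi}
For every $z\ge x$, we have $\Psi(z)\ge Tz$ and $\Psi(z)\ge z-x$.
\end{lemma}

\begin{proof}
For $u\ge x$, the set $L(u)\equiv\{i:x_i\le u\}$ is nonempty, and no box in it is searched during $F(u)$. For $i\in L(u)$ and $\xi\in\mathcal C_{\p^*}$, we therefore have $V_i(\xi)\ge T(u)+\sum_{j\in L(u)}U_{ij}$. Multiply by $a_i$, sum over $L(u)$, apply [2.] in Lemma~\ref{lem:U} and average. Since $g(B)\ge a(B)^2/2$, the result is
\begin{equation}\label{eq:level}
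2v^*\ge2T(u)+a(L(u)),\qquad u\ge x .
\end{equation}
In particular $v^*\ge T$, so the first claim follows from \eqref{eq:psi1}.

Integrating \eqref{eq:level} over $u\in[x,z]$ gives
\begin{equation}\label{eq:integrated}
2v^*(z-x)\ge2\Phi(z)-2\Phi(x)+\sum_ia_i\max(z-x_i,0).
\end{equation}
Since $\min(z,x_ir_i^m)\ge r_i^m\min(z,x_i)$ and $\sum_mt_ir_i^m=a_i$, we have $\Phi(z)\ge\sum_ia_i\min(z,x_i)$. Hence
\[
\Phi(z)+\sum_ia_i\max(z-x_i,0)\ge z .
\]
In addition, $\Phi(x)=xT+R\le xv^*+R$. Inserting these two estimates into \eqref{eq:integrated} yields $2v^*z-\Phi(z)\ge z-2R$. Therefore $\Psi(z)\ge z-R\ge z-x$, by \eqref{eq:R}.
\end{proof}

We can now prove the main lower bound. The idea is to mix the two estimates in Lemma~\ref{lem:psi}, with weights that depend on the box being searched.

\begin{theorem}\label{thm:main}
Every optimal hiding strategy $\p^*$ satisfies
\begin{equation}\label{eq:mainH}
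\min_i\frac{p_i^*}{p_{0,i}}\ge\frac{1-\sum_jp_{0,j}\,p_j^*}{3-\sum_jp_{0,j}^2}
\end{equation}
and
\begin{equation}\label{eq:mainmu}
\min_i\frac{p_i^*}{p_{0,i}}\ge\frac{1-\mu}{3-\mu}.
\end{equation}
\end{theorem}

\begin{proof}
If $F$ is empty, then $x\ge R=1$ and both bounds hold, so assume $T>0$. Let $s\in F$ be a search of box $j$. Give the two estimates in Lemma~\ref{lem:psi} the weights $1-a_j$ and $a_j$. Since $t_s=a_j(1-r_j)$, we obtain
\begin{equation}\label{eq:mix}
\Psi(z_s)-t_sz_s\ge(1-a_j)Tz_s+a_j(r_jz_s-x).
\end{equation}

Multiply \eqref{eq:mix} by $t_j$ and sum over the searches of box $j$ in $F$. The first term on the right contributes $(1-a_j)T(p_j^*-b_j)$. In the second term, $r_jz_s$ is the index of the next search of box $j$. That term is therefore positive unless $s$ is the last search of box $j$ in $F$. For the last such search we have $a_jr_jz_s=b_j$, and its contribution is
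\[
-t_j(a_jx-b_j)\ge-T(a_jx-b_j),
\]
because $t_j\le T$ and $b_j\le a_jx$. In total, box $j$ contributes at least
\[
T\big[(1-a_j)(p_j^*-b_j)-(a_jx-b_j)\big]
\]
to the left-hand side of \eqref{eq:restart}. This also holds for a box with no search in $F$, since then $p_j^*=b_j=a_jx$.

Summing over $j$, applying Lemma~\ref{lem:restart} and dividing by $T$, we find that
\[
\sum_j(1-a_j)(p_j^*-b_j)\le2R+(x-R).
\]
By \eqref{eq:R}, it follows that
\begin{equation}\label{eq:master}
\sum_j(1-a_j)(p_j^*-a_jx)\le2x .
\end{equation}
The left-hand side equals $1-\sum_ja_jp_j^*-(1-H)x$, which proves \eqref{eq:mainH}. Further, the numbers $p_j^*-a_jx$ are nonnegative and sum to $1-x$. Hence \eqref{eq:master} gives $(1-\mu)(1-x)\le2x$, which proves \eqref{eq:mainmu}.
\end{proof}

\section{Extremal Games}\label{sec:extremal}

This section shows that the bounds of Section~\ref{sec:bounds} cannot be improved. Like the two-box game of \cite{Ruckle1991}, our main examples combine unreliable boxes with boxes in which detection is certain, or nearly so. We keep every detection probability strictly below 1, and each conclusion applies to \emph{every} optimal hiding strategy of the game constructed.

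\subsection{Two Families of Games}

We specify a game by its vector $\p_0=(a_1,\ldots,a_n)$ and its overlook probabilities. These may be chosen independently, by setting $t_i=a_i(1-r_i)$. The first lemma shows that, for a reliable box, only the first search matters.

\begin{lemma}\label{lem:reliable}
If $\p^*$ is optimal and $\xi\in\mathcal C_{\p^*}$, then $V_i(\xi)\le C_{(i,0)}+2\sqrt{r_i/a_i}$ for every box $i$.
\end{lemma}

\begin{proof}
In the sum $V_i(\xi)=\sum_st_sr_i^{k_i(s)}$, the searches up to and including $(i,0)$ contribute $C_{(i,0)}$. By \eqref{eq:greedy}, each later search has
\[
r_i^{k_i(s)}\le\min(r_i,z_s/x_i)\le\sqrt{r_iz_s/x_i}.
\]
By the Cauchy--Schwarz inequality,
\[
\sum_st_s\sqrt{z_s}=\sum_ja_j\sqrt{x_j}\,(1+\sqrt{r_j})\le2\sum_j\sqrt{a_jp_j^*}\le2 .
\]
Finally, $x_i\ge a_i$ by Corollary~\ref{cor:single}.
\end{proof}

In both families, one box $k$ differs from all the rest. Let $B$ be the set of the other boxes, and write
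\[
\alpha\equiv a(B)=1-a_k,\qquad w\equiv g(B)/\alpha .
\]
Note that $0<w\le\alpha<1$. In the first family, box $k$ is the only unreliable box.

\begin{proposition}\label{prop:family1}
Let $r_k=r$, and $r_j=\epsilon$ for $j\in B$. If
\begin{equation}\label{eq:cond1}
r>w+\epsilon+2\sqrt{n\epsilon}/\alpha ,
\end{equation}
then every optimal hiding strategy satisfies
\[
x_k\ge\frac1{a_k+r\alpha}\qquad\text{and}\qquad x_j\le\frac r{a_k+r\alpha}\quad\text{for }j\in B .
\]
\end{proposition}

\begin{proof}
By [3.] in Lemma~\ref{lem:opt}, the $x_j$ with $j\in B$ have a common value $y$. Since $a_kx_k+\alpha y=1$, it suffices to show that $y\le rx_k$.

Suppose that $y>rx_k$, and let $\xi\in\mathcal C_{\p^*}$. Then $\xi$ searches every box in $B$ once before it searches any box for a second time. By \eqref{eq:g} and $t_j\le a_j$, we have $\sum_{j\in B}a_jC_{(j,0)}\le\alpha t_k+g(B)$. Lemma~\ref{lem:reliable}, the inequality $\sum_j\sqrt{a_j}\le\sqrt n$ and averaging then give
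\[
v^*\le(1-r)a_k+w+2\sqrt{n\epsilon}/\alpha .
\]
On the other hand, $U_{kj}\ge rt_j$ for every $j\in B$, so $V_k(\xi)\ge a_k+r(1-\epsilon)\alpha$. By averaging, the same lower bound holds for $v^*$. Comparing the two bounds gives $r-r\epsilon\alpha\le w+2\sqrt{n\epsilon}/\alpha$, contrary to \eqref{eq:cond1}.
\end{proof}

In the second family, box $k$ is the only reliable box.

\begin{proposition}\label{prop:family2}
Let $r_k=\epsilon$, and $r_j=r$ for $j\in B$. If
\begin{equation}\label{eq:cond2}
r(2\alpha-w)>1-w+2\sqrt{\epsilon/a_k},
\end{equation}
then every optimal hiding strategy satisfies $x_k\le r/\alpha$.
\end{proposition}

\begin{proof}
Again the $x_j$ with $j\in B$ have a common value $y$, and $y\le1/\alpha$. It suffices to show that $x_k\le ry$.

Suppose that $x_k>ry$. Then every $\xi\in\mathcal C_{\p^*}$ searches box $k$ before it searches any box for a second time, so $C_{(k,0)}\le(1-r)\alpha+a_k=1-r\alpha$. By Lemma~\ref{lem:reliable} and averaging,
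\[
v^*\le1-r\alpha+2\sqrt{\epsilon/a_k}.
\]
By [2.] and [4.] in Theorem~\ref{thm:known}, we also have $v^*\ge r\alpha+(1-r)w$. Together these contradict \eqref{eq:cond2}.
\end{proof}

The second family explains the constant $1/3$. With many identical boxes of detection probability $2/3$, the value is about the time needed to search each of them once. A reliable box can therefore wait until the end of the first round. By then the indices of all the other boxes have fallen by a factor of 3.

\subsection{Sharpness of the Bounds}

\begin{theorem}\label{thm:sharp}
The following statements hold, whichever optimal hiding strategy $\p^*$ is selected in each game.
\begin{enumerate}[label={[\arabic*.]}]
\item Over all games with equal search times, the ratio $p_i^*/p_{0,i}$ has infimum $1/3$ and supremum $2$.
\item For each $n\ge2$ and $\pi\in(0,1)$, the infimum of $p_i^*$ over $n$-box games with $p_{0,i}=\pi$ is $\pi^2/(1-\pi+\pi^2)$.
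\item For each interior $\p_0$ and each box $k$, the supremum of $p_k^*$ over games with that $\p_0$ is $2p_{0,k}/(1+H)$.
\item Over all games, the total variation distance between $\p^*$ and $\p_0$ has supremum $\gamma$.
\item For each interior $\p_0$, the infimum $\rho(\p_0)$ of $\min_ip_i^*/p_{0,i}$ over games with that $\p_0$ satisfies
\[
\frac{1-\mu}{3-\mu}\le\rho(\p_0)\le\frac{1-\mu}{1-\mu+\mu^2}<\frac72\cdot\frac{1-\mu}{3-\mu}.
\]
\item For each interior probability vector $\mathbf c$ of length $n-1\ge2$, there is a sequence of $n$-box games with $\p_0\to(\mathbf c,0)$ along which the two sides of \eqref{eq:mainH} have the same positive limit. If $\mathbf c$ is uniform, the same is true of \eqref{eq:mainmu}.
\end{enumerate}
\end{theorem}

\begin{proof}
Section~\ref{sec:bounds} supplies one direction of each statement, so it remains to exhibit the games.

For [1.], fix $r\in(0,1)$, take equal search times and $\epsilon=n^{-2}$ in either family, and let $n\to\infty$. Every $a_j$ lies between two positive constant multiples of $1/n$. Hence $\alpha\to1$, $w\to1/2$, $n\epsilon\to0$ and $\epsilon/a_k\to0$. If $r>1/3$, then \eqref{eq:cond2} holds for large $n$, and the second family has $\limsup x_k\le r$. If $r>1/2$, then \eqref{eq:cond1} holds for large $n$, and the first family has $\liminf x_k\ge1/r$. Let $r$ decrease to $1/3$ and to $1/2$, respectively.

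For [2.]--[5.], fix $\p_0$ and $k$ in the first family. For any $r\in(w,1)$, condition \eqref{eq:cond1} holds once $\epsilon$ is small. Letting $r$ decrease to $w$, we see that, over games with this $\p_0$,
\begin{equation}\label{eq:limits}
\sup x_k\ge\frac1{a_k+w\alpha},\qquad \inf x_j\le\frac w{a_k+w\alpha}\quad\text{for }j\ne k .
\end{equation}
Since $a_k+w\alpha=a_k+g(B)=(1+H)/2$, the first inequality proves [3.].

For [2.], take $k\ne i$ and $a_i=\pi$. If $n>2$, let the entries of $\p_0$ other than $a_i$ and $a_k$ tend to 0. Then $\alpha$ and $w$ tend to $\pi$, and the second bound in \eqref{eq:limits} tends to $\pi/(1-\pi+\pi^2)$.

For [4.], take $a_k=\beta=\sqrt{\sqrt5-2}$ and make the other entries equal. As $n\to\infty$, we have $H\to\beta^2$. By [3.], $p_k^*-p_{0,k}$ comes arbitrarily close to $2\beta/(1+\beta^2)-\beta=\gamma$.

For [5.], choose $k$ with $a_k=\mu$. The second bound in \eqref{eq:limits} increases in $w$, and $w\le\alpha=1-\mu$, so it is at most $(1-\mu)/(1-\mu+\mu^2)$. The last inequality in [5.] is equivalent to $7\mu^2-5\mu+1>0$, which holds for all real $\mu$.

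For [6.], write $h=\sum_jc_j^2<1$ and $r_0=(1-h)/(3-h)$. Use the second family with $k=n$, $\p_0=((1-\delta)\mathbf c,\delta)$ and $\epsilon=\delta^2$. As $\delta\to0$, we have $\alpha\to1$ and $w\to(1+h)/2$. For any $r\in(r_0,1)$, condition \eqref{eq:cond2} therefore holds once $\delta$ is small. Letting $r\downarrow r_0$, with $\delta\to0$ fast enough, gives a sequence of games with $\limsup x_n\le r_0$. Along this sequence $\p^*\to(\mathbf c,0)$, because $x_1=\cdots=x_{n-1}$ and $p_n^*\le2\delta$. The right-hand side of \eqref{eq:mainH} thus tends to $r_0$, and so must the left-hand side. If $\mathbf c$ is uniform, then $\mu\to1/(n-1)=h$, so the right-hand side of \eqref{eq:mainmu} also tends to $r_0$.
\end{proof}

\subsection{The Role of the Detection Probability}

In both families, the boxes that the hider avoids are reliable ones. The next result shows that this is unavoidable, and says exactly how far the hider can avoid a box with a given detection probability.

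\begin{proposition}\label{prop:q}
For each $q\in(0,1)$, the infimum of $p_i^*/p_{0,i}$ over all games with $q_i=q$ is $1-q$.
\end{proposition}

\begin{proof}
Since $\sum_ja_jx_j=1$, some box has $x_j\ge1$. Hence $x_i\ge1-q$ by [2.] in Lemma~\ref{lem:opt}.

For the converse, we drop the normalization of time. Let $r=1-q$, let $K$ be a large integer, and put $\delta=K^{-2}$. Consider two boxes with
\[
r_1=r(1+\delta)<1,\qquad t_1=1,\qquad r_2=r,\qquad a_2=\delta^2 .
\]
Suppose that an optimal $\p^*$ has $x_2/x_1>r_1(1+\delta)^K$, and let $\xi\in\mathcal C_{\p^*}$. Then $x_2r^m>x_1r_1^{m+1}$ for $0\le m\le K$, so $k_2(1,l)\ge l$ for $l\le K+1$. For larger $l$, \eqref{eq:greedy} gives $r^{k_2(1,l)}\le r_1^lx_1/x_2\le r_1^{l-1}$. It follows that
\[
V_2(\xi)\le\delta^2+\frac1{1-r}+\frac{r_1^{K+1}}{1-r_1},\qquad\text{while}\qquad
V_1(\xi)\ge\frac1{1-r_1}\ge\frac1{1-r}+r\delta .
\]
Since $r_1^{K+1}$ decays exponentially in $K$, for large $K$ we have $V_2(\xi)<V_1(\xi)$, and averaging gives a contradiction.

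Hence $x_2/x_1\le r(1+\delta)^{K+1}$ for large $K$. Since $x_1\le1/a_1$, we conclude that
\[
\frac{p_2^*}{p_{0,2}}=(a_1+a_2)x_2\le\Big(1+\frac{a_2}{a_1}\Big)r(1+\delta)^{K+1},
\]
and the right-hand side tends to $r$ as $K\to\infty$.
\end{proof}

\section{The Value of Additional Boxes}\label{sec:adding}

\cite{CLG} use the positivity of $\p^*$ to show that a new box increases the value. We now find the exact limits of this increase. The argument is the same for any number of new boxes, so we state it for the union of two games. Time is not normalized in this section.

\begin{theorem}\label{thm:union}
Let $G_1$ and $G_2$ be games on disjoint sets of boxes, with values $v_1$ and $v_2$. The value $v^*$ of the game on all of these boxes satisfies
\[
v_1+\frac{v_2^2}{v_1+v_2}\le v^*\le v_1+v_2 .
\]
For every $v_1,v_2>0$, both bounds are sharp, even if each of $G_1$ and $G_2$ has a single box.
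\end{theorem}

\begin{proof}
Write an interior hiding strategy in the combined game as $\p=(\lambda_1\p^1,\lambda_2\p^2)$, where $\p^l$ is a hiding strategy in $G_l$ and $\lambda_1+\lambda_2=1$. Take all indices against $\p$. Let $\Omega_l$ be the set of searches of the boxes of $G_l$, and let $T_l(u)$ be the total duration of those with index greater than $u$. The indices in $\Omega_l$ are $\lambda_l$ times the indices against $\p^l$. Applying \eqref{eq:pairs} to the three games therefore gives
\[
v(\p)=\lambda_1v(\p^1)+\lambda_2v(\p^2)+I,
\]
where
\[
I\equiv\sum_{s\in\Omega_1}\sum_{s'\in\Omega_2}t_st_{s'}\min(z_s,z_{s'})=\int_0^\infty T_1(u)T_2(u)\,du .
\]
It also gives $\int_0^\infty T_l(u)^2\,du\le2\lambda_lv(\p^l)\le2\lambda_lv_l$.

For the upper bound, let $\p$ be optimal. By the Cauchy--Schwarz inequality,
\[
I\le2\sqrt{\lambda_1\lambda_2v_1v_2}\le\lambda_2v_1+\lambda_1v_2,
\]
and hence $v^*\le v_1+v_2$.

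For the lower bound, let $\p^l$ be optimal in $G_l$, and take $\lambda_l=v_l/(v_1+v_2)$. By [1.] in Lemma~\ref{lem:opt}, every index against $\p$ is at most $1/(v_1+v_2)$. Hence $\min(z_s,z_{s'})\ge(v_1+v_2)z_sz_{s'}$, and so $I\ge(v_1+v_2)\lambda_1\lambda_2$. It follows that
\[
v^*\ge v(\p)\ge\frac{v_1^2+v_1v_2+v_2^2}{v_1+v_2}=v_1+\frac{v_2^2}{v_1+v_2}.
\]

Finally, take two single boxes with $a_1=v_1$, $a_2=v_2$ and a common overlook probability $r$. By [4.] in Theorem~\ref{thm:known}, the value tends to the lower bound as $r\to0$ and to the upper bound as $r\to1$.
\end{proof}

Applying the upper bound one box at a time recovers the inequality $v^*\le\sum_it_i/q_i$, which \cite{CL} derive from the game of \cite{Norris1962} with a mobile hider.

\section{Conclusion}\label{sec:conclusion}

An optimal hider uses every box, and we have determined how far this statement can be strengthened. With equal search times, each optimal hiding probability lies between one third of the corresponding entry of $\p_0$ and twice that entry. With arbitrary search times, the upper factor 2 survives, while the worst lower factor is of order $1-\mu$. The hider may then use a box with a probability as small as about $p_{0,i}^2$, but no smaller.

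Apart from \eqref{eq:mainH}, the bounds on $\p^*$ can be computed directly from the data, and all of them, including \eqref{eq:mainH}, are linear constraints on the hiding strategy. The lower bounds can take the place of \eqref{eq:CL} in the algorithm of \cite{CL}, and so restrict its linear programs to a much smaller region.

Two questions remain open. The first is the exact value of $\rho(\p_0)$, which Theorem~\ref{thm:sharp} determines only to within a factor $3.5$. The second is the best constant in place of $1/3$ for a fixed number of boxes with equal search times. For two boxes, the solution of \cite{Ruckle1991} suggests that it is $1/e$.

\end{document}
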